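# A Short Convergence Proof for a Class of Generalized Quasi-Newton Algorithms on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem for the generalized quasi-Newton algorithms of Zhu and Wen, which contain the restricted Broyden class without DFP. For uniformly convex $C^2$ functions and a Wolfe search with $0<\alpha<1/2$, one inequality gives global convergence. The same inequality gives Q-superlinear convergence when the unit step is tried first, the weights satisfy $\theta_1+\theta_2=1$, and the Hessian is Lipschitz at the minimizer. Its error term is summed by Zoutendijk's condition, so the usual proof of a linear rate is not needed. The original statements omit the conditions $\alpha>0$, $\theta_1+\theta_2=1$ and the Lipschitz condition. Counterexamples show that none of the three can simply be dropped.

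**Keywords:** unconstrained optimization; Broyden class; Wolfe search; global convergence; superlinear convergence

## 1 Introduction

Quasi-Newton methods are standard tools for the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical methods require the Hessian approximation to satisfy $B_{k+1}\delta_k=y_k$. Yuan and Byrd [2], Zhang, Deng and Chen [3] and Jiao [4] studied alternatives to this equation. Zhu and Wen [1] proposed the condition

$$\delta_k^TB_{k+1}\delta_k=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k, \tag{1.2}$$

where $\theta_1,\theta_2,\theta_3\ge0$, $\theta_1+\theta_2>0$, and

$$R_k=f_{k+1}-f_k-g_k^T\delta_k,\qquad \gamma_k=3(\delta_k^Ty_k-2R_k).$$

Their main result [1, Theorems 3.8 and 3.9] asserts global and superlinear convergence of the resulting algorithms on uniformly convex functions.

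The models for this result are Powell's theorem for BFGS [5] and its extension to the restricted Broyden class by Byrd, Nocedal and Yuan [6]. The argument of [6], which [1] follows, has three stages. First one proves convergence. Next one proves an R-linear rate, to obtain $\sum\|x_k-x_*\|<\infty$. Finally, a local theorem of Griewank and Toint [7] yields the criterion of Dennis and Moré [8, 9].

The simplest earlier proof known to us is that of Byrd and Nocedal [10] for BFGS; see also [11, Section 6.4]. It uses the function $\Psi(B)=\operatorname{tr}B-\ln\det B$, which Byrd, Liu and Nocedal [12] and Rodomanov and Nesterov [13] applied to the Broyden class. That proof still needs the linear rate, because it bounds the growth of $\Psi$ by a term of first order in the distance to $x_*$. The global analyses of BFGS by Rodomanov [14] and by Jin, Jiang and Mokhtari [15] also pass through a linear rate.

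In this paper we keep $\Psi$ but bound its growth to second order. Under the Lipschitz condition, the part of the error that cannot be absorbed is then $O(\|g_k\|^2\cos^2\omega_k)$, where $\omega_k$ is the angle between $\delta_k$ and $-g_k$. This is the general term of Zoutendijk's series [16], which converges because of the line search alone. Thus the linear rate and the separate local theorem both disappear, and one matrix estimate serves for the whole proof. The contradiction argument for global convergence is the usual one [1, 11], and the last step, acceptance of the unit steplength, is due to Dennis and Moré [9]. Both are proved here, and no convergence result is quoted.

The statements in [1] are false as printed, and we prove them with three corrections.

1. The sufficient decrease parameter $\alpha$ must be positive, whereas [1] allows $\alpha=0$. Otherwise the iterates can cycle (Example 4.1). With this correction, global convergence holds for all the weights allowed in [1].
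2. The superlinear theorem needs $\theta_1+\theta_2=1$. For all other weights we compute the limit that [1] claims to be zero, and it is positive (Theorem 3.4; see also Example 4.2).
3. The superlinear theorem needs more than a continuous Hessian (Proposition 4.3). We assume the Lipschitz bound at $x_*$ that is used, though not assumed, in the display preceding (3.6) of [1]. A Hölder bound also suffices.

Section 2 states the algorithms, Section 3 contains the entire convergence proof, and Section 4 gives the counterexamples.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $g=\nabla f$ and $G=\nabla^2f$. The minimizer is $x_*$, $G_*=G(x_*)$, and $\theta=\theta_1+\theta_2$.

## 2 The Generalized Quasi-Newton Algorithms

Fix the weights in (1.2) and constants

$$0\le\Phi<1,\qquad 0<\alpha<1/2,\qquad \alpha<\beta<1,\qquad \varepsilon>0.$$

The update of [1] is

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{Q_ky_ky_k^T}{(y_k^T\delta_k)^2}+\Phi_kV_kV_k^T, \tag{2.1}$$

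where $\Phi_k\in[0,\Phi]$ may vary with $k$, and

$$V_k=(\delta_k^TB_k\delta_k)^{1/2}\Big(\frac{y_k}{y_k^T\delta_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k}\Big).$$

The number $Q_k$ is the right side of (1.2) if that is at least $\varepsilon\|\delta_k\|^2$. Otherwise $Q_k=\theta_1\delta_k^Ty_k+2\theta_2R_k$.

The algorithms (**I**) run as follows.

**Step 0:** Choose $x_1$ and a symmetric positive-definite $B_1$. Set $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2:** Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\alpha g_k^T\delta_k,\qquad g_{k+1}^T\delta_k\ge\beta g_k^T\delta_k. \tag{2.2}$$

Take $\lambda_k=1$ whenever this value is admissible.

**Step 3:** Compute $B_{k+1}$ from (2.1), increase $k$ by one and return to Step 1.

As in [1], $\Phi=1$ is excluded. Liu, Wang, Wen, Yuan and Zhang [17] have shown that DFP with a Wolfe search can fail to converge on a uniformly convex $C^2$ function.

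## 3 The Convergence Analysis

We use the hypothesis of [1], where uniform convexity is called forcible convexity.

**Assumption H** The function $f$ is twice continuously differentiable, the level set $D=\{x:f(x)\le f_1\}$ is convex, and $G(x)\succeq mI$ on $D$ for some $m>0$.

If $z\in D$ and $f(x)\le f(z)$, Taylor's theorem gives $0\ge g(z)^T(x-z)+\frac m2\|x-z\|^2$. Hence

$$\|x-z\|\le 2\|g(z)\|/m. \tag{3.1}$$

It follows that $D$ is compact, that $f$ has a unique minimizer $x_*$, and that $G\preceq MI$ on $D$ for some $M$. A run can stop only at $x_*$, so we consider infinite runs from now on.

Let $h(t)=t-1-\ln t\ge0$ for $t>0$, and put

$$c_k=\cos^2\omega_k,\qquad q_k=\frac{\delta_k^TB_k\delta_k}{\theta\|\delta_k\|^2},\qquad W_k=\frac{q_k}{c_k}-1-\ln q_k.$$

The inequality $h(q_k/(2c_k))\ge0$ can be written as

$$W_k\ge\frac{q_k}{2c_k}-\ln(2c_k). \tag{3.2}$$

We also put

$$\Psi_k=\Psi(B_k/\theta),\qquad \eta_k=\max_{0\le t\le1}\|G(x_k+t\delta_k)-I\|.$$

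Note that $\Psi$ is positive on positive-definite matrices, being the sum of $t-\ln t$ over the eigenvalues.

**Lemma 3.1** Let Assumption H hold and let $\sigma=1-\sqrt\Phi$. Then every $B_k$ is positive-definite, $f_k$ decreases, $\eta_k\le M+1$, and there is a constant $C$ such that

$$\Psi_{k+1}\le\Psi_k-\sigma W_k+C\eta_k^2(1+q_k)\quad\text{for all }k. \tag{3.3}$$

**Proof:** Suppose inductively that $x_k\in D$ and $B_k\succ0$. Then $d_k$ is a descent direction, so $f_{k+1}<f_k$. The segment $[x_k,x_{k+1}]$ therefore lies in $D$, and $\eta_k\le M+1$. Drop the index $k$, write $+$ for $k+1$, and set

$$u=\frac{\delta}{\|\delta\|},\qquad a=\frac{Bu}{u^TBu}-u,\qquad b=\frac{y}{u^Ty}-u,\qquad r=\frac{Q}{\theta\|\delta\|^2}.$$

Both $a$ and $b$ are orthogonal to $u$. Since $Bu$ is parallel to $g_k$, we have $1+\|a\|^2=1/c$. Thus

$$Bu=\theta q(u+a),\qquad W=h(q)+q\|a\|^2\ge0. \tag{3.4}$$

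By Taylor's theorem, $y=\bar G\delta$ and $2R=\delta^T\tilde G\delta$, where

$$\bar G=\int_0^1G(x_k+t\delta)\,dt,\qquad \tilde G=\int_0^12(1-t)G(x_k+t\delta)\,dt.$$

Both averages are $\succeq mI$ and lie within $\eta$ of $I$. Moreover,

$$\gamma=3\delta^T(\bar G-\tilde G)\delta,\qquad b=\frac{(I-uu^T)(\bar G-I)u}{u^T\bar Gu}.$$

In either case of the definition of $Q$, we obtain

$$r\ge\min\{m,\varepsilon/\theta\},\qquad |r-1|\le(1+6\theta_3/\theta)\eta,\qquad \|b\|\le\eta/m. \tag{3.5}$$

In this notation, (2.1) reads

$$B_+/\theta-r(u+b)(u+b)^T=\big[B/\theta-q(u+a)(u+a)^T\big]+\Phi_kq(a-b)(a-b)^T.$$

The bracket and the left side both annihilate $u$. On $u^\perp$ they are the Schur complements of the entries $q=u^TBu/\theta$ and $r=u^TB_+u/\theta$ in $B/\theta$ and $B_+/\theta$. The last term is positive semidefinite, so $B_+\succ0$ and $\det B_+/r\ge\det B/q$. Taking traces in the same identity, we find

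$$\Psi_+-\Psi\le h(r)+r\|b\|^2-h(q)-q\|a\|^2+\Phi q\|a-b\|^2.$$

By convexity of the squared norm,

$$\Phi\|a-b\|^2=\Big\|(1-\sigma)a+\sigma\,\frac{(\sigma-1)b}{\sigma}\Big\|^2\le(1-\sigma)\|a\|^2+\frac{\|b\|^2}{\sigma}.$$

Also $h(q)\ge\sigma h(q)$ and $h(r)\le h(r)+h(1/r)=(r-1)^2/r$. Therefore

$$\Psi_+-\Psi\le-\sigma W+\frac{(r-1)^2}{r}+\Big(r+\frac q\sigma\Big)\|b\|^2.$$

Now (3.3) follows from (3.5) and $\eta\le M+1$. ∎

The second lemma is Zoutendijk's condition [16].

**Lemma 3.2** If Assumption H holds, then $\sum_kc_k\|g_k\|^2<\infty$.

**Proof:** The second condition in (2.2) gives

$$(1-\beta)\|g_k\|\|\delta_k\|\cos\omega_k\le y_k^T\delta_k\le M\|\delta_k\|^2.$$

The first then gives

$$f_k-f_{k+1}\ge\alpha\|g_k\|\|\delta_k\|\cos\omega_k\ge\frac{\alpha(1-\beta)}{M}\,c_k\|g_k\|^2. \tag{3.6}$$

Sum over $k$ and use $f_k\ge f(x_*)$. ∎

Both convergence theorems follow from these two lemmas.

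**Theorem 3.3** Let Assumption H hold. For all parameters as in Section 2 and every symmetric positive-definite $B_1$, the iterates of the algorithms (**I**) converge to $x_*$.

**Proof:** Suppose that $c_k\to0$. Then $W_k/(1+q_k)\to\infty$ by (3.2). Since $\eta_k$ is bounded, (3.3) gives $\Psi_{k+1}\le\Psi_k-1$ for all large $k$, which contradicts $\Psi_k>0$.

Hence $c_k\not\to0$, and Lemma 3.2 gives $\liminf\|g_k\|=0$. Applying (3.1) to $x_j$ and $x_*$, with $z=x_k$, yields $\|x_j-x_*\|\le4\|g_k\|/m$ for all $j\ge k$. Thus $x_j\to x_*$. ∎

**Theorem 3.4** Let Assumption H hold, let $G_*=I$, and suppose that

$$\|G(x)-G_*\|\le L\|x-x_*\|\quad\text{for }x\text{ near }x_*. \tag{3.7}$$

Then every infinite run of the algorithms (**I**) satisfies

$$\lim_{k\to\infty}\frac{\|(B_k-\theta I)\delta_k\|}{\|\delta_k\|}=0. \tag{3.8}$$

In particular, $\|(B_k-I)\delta_k\|/\|\delta_k\|\to|\theta-1|$. If $\theta=1$, then $\lambda_k=1$ for all large $k$, and $x_k\to x_*$ Q-superlinearly.

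**Proof:** By Theorem 3.3, $\eta_k\to0$. By convexity, $f\le f_k$ on $[x_k,x_{k+1}]$, so (3.1) places this segment within $4\|g_k\|/m$ of $x_*$. Hence $\eta_k\le4L\|g_k\|/m$ for large $k$.

Since $c_k\le1$ and $-\ln(2c_k)\ge1-2c_k$, inequality (3.2) implies

$$1+q_k\le2W_k+4c_k.$$

Insert this in (3.3). As soon as $2C\eta_k^2\le\sigma/2$, we have

$$\frac\sigma2W_k\le\Psi_k-\Psi_{k+1}+4C\eta_k^2c_k. \tag{3.9}$$

The last term is $O(c_k\|g_k\|^2)$, so it is summable by Lemma 3.2. As $\Psi_k>0$, it follows that $\sum W_k<\infty$. By (3.4), $q_k\to1$ and $a_k\to0$, and then $B_ku_k-\theta u_k\to0$. This is (3.8).

Now let $\theta=1$. Then (3.8) says that $g_k=-d_k+o(\|d_k\|)$. Hence $d_k\to0$ and $g_k^Td_k=-(1+o(1))\|d_k\|^2$. Since $G$ is continuous and $G_*=I$, Taylor's theorem gives

$$f(x_k+d_k)-f_k=\big(\tfrac12+o(1)\big)g_k^Td_k,\qquad g(x_k+d_k)=g_k+d_k+o(\|d_k\|)=o(\|d_k\|).$$

Because $\alpha<1/2$ and $\beta>0$, the unit step satisfies (2.2) for all large $k$, and so it is taken. Consequently $\|g_{k+1}\|=o(\|g_k\|)$. Finally, $m\|x-x_*\|\le\|g(x)\|\le M\|x-x_*\|$ on $D$, so $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. ∎

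**Remark 3.5** The normalization $G_*=I$, also made in [1], loses nothing. The substitution $x\mapsto G_*^{1/2}x$, $B_k\mapsto G_*^{-1/2}B_kG_*^{-1/2}$ preserves the directions, (1.2), (2.1) and (2.2). The test involving $\varepsilon$ was used only to bound $r$ away from zero, and such a bound survives the substitution. Thus for general $G_*$, (3.8) holds with $\theta G_*$ in place of $\theta I$, and the conclusions for $\theta=1$ are unchanged.

**Remark 3.6** In (3.7) one may replace $\|x-x_*\|$ by $\|x-x_*\|^\nu$ with $0<\nu\le1$. Put $\Delta_k=f_k-f(x_*)$. We have $\frac m2\|x-x_*\|^2\le\Delta_k$ on $[x_k,x_{k+1}]$, and $\Delta_k\le\|g_k\|\|x_k-x_*\|\le\|g_k\|^2/m$. With (3.6), this gives, for large $k$ and a constant $C'$,

$$\eta_k^2c_k\le C'\Delta_k^{\nu-1}(\Delta_k-\Delta_{k+1})\le C'\int_{\Delta_{k+1}}^{\Delta_k}t^{\nu-1}\,dt.$$

So the last term of (3.9) is still summable.

## 4 Counterexamples

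This section justifies the three corrections listed in the Introduction. It is not used in Section 3. In one dimension, (2.1) reduces to $B_{k+1}=Q_k/\delta_k^2$.

**Example 4.1** ($\alpha=0$.) Let $f(x)=x^4+x^2-2x$, $\theta_2=1$, $\theta_1=\theta_3=0$, $\alpha=0$ and $\beta=1/2$. Then $f(0)=f(1)=0$, $f'(0)=-2$ and $f'(1)=4$.

Start from $x_1=1$, $B_1=4$. The unit step is accepted and gives $x_2=0$, $B_2=8$. The next unit step is rejected, since $f'(1/4)=-23/16<\beta f'(0)$. The steplength $\lambda_2=4$ satisfies (2.2) and gives $x_3=1$, $B_3=4$. Hence the iterates can cycle forever.

**Example 4.2** ($\theta\ne1$.) Take the parameters of Tables 1 and 2 in [1]: $\theta_1=0.9$, $\theta_2=0.5$, $\theta_3=0.6$, $\alpha=1/4$ and $\beta=2/3$. Let $f(x)=x^2/2$, $x_1=1$ and $B_1=7/5$.

Then $\gamma_k=0$ and $B_k=7/5$ for all $k$. The unit step gives $f_{k+1}-f_k=\frac9{14}g_k\delta_k$ and $g_{k+1}=\frac27g_k$, so it is always accepted. Thus $x_{k+1}=\frac27x_k$, and the convergence is only linear.

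For the last example we prescribe a run and then fit a function to it with disjoint cutoff functions. This interpolation device is well known; see, for instance, [17, 18].

**Proposition 4.3** Fix any parameters as in Section 2 with $\theta=1$ and $\Phi_k=\Phi$. There are a uniformly convex $f\in C^2(R^2)$ with $G_*=I$ and an infinite run of the algorithms (**I**), with every $\lambda_k=1$, that does not converge Q-superlinearly.

**Proof:** Let $e_1,e_2$ be the standard basis, and let $\kappa>0$ be sufficiently small. All constants in $O(\cdot)$ below are absolute.

*1) Gradients and matrices.* Start with $B_1=I$ and $g_1=e_2$. At step $k$, put $\delta_k=-B_k^{-1}g_k$, choose $g_{k+1}$, and apply (2.1) with $Q_k=y_k^T\delta_k$. Then $B_{k+1}\delta_k=y_k=B_k\delta_k+g_{k+1}$. To a scalar $\tau\ne0$ and a vector $w\ne0$ we associate two consecutive steps.

- A *turn.* Take for $g_{k+1}$ a nonzero multiple of $w$, so short that $\|g_{k+1}\|\le\kappa\|g_k\|$ and $\|B_{k+1}-B_k\|\le\kappa2^{-k}$. This is possible because $B_{k+1}\to B_k$ as $y_k\to B_k\delta_k$.
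- An *addition.* Now $g_k$ is parallel to $w$. Take $g_{k+1}=\tau ww^T\delta_k=-\tau(w^TB_k^{-1}w)g_k$. Both $y_k$ and $B_k\delta_k$ are parallel to $w$, so $V_k=0$ and (2.1) gives $B_{k+1}=B_k+\tau ww^T$.

Let $P_k$ be $I$ plus the changes in $B$ made by the turns before step $k$. Then $\|P_k-I\|\le\kappa$, and $P_k$ converges to a matrix $P$.

We proceed in rounds $j=1,2,\dots$. Let $v$ be the value of $P_ke_1$ at the start of round $j$. In this round, perform $j^3$ times the triple

$$(\tau,w)=(\kappa/j,\ v+e_2/j),\quad(\kappa/j,\ v-e_2/j),\quad(-2\kappa/j,\ v),$$

and finish with $(\tau,w)=(-2\kappa,e_2)$. The additions of one triple sum to $2\kappa j^{-3}e_2e_2^T$, so those of a whole round sum to zero. Throughout round $j$,

$$B_k=P_k+t_ke_2e_2^T+O(\kappa/j),\qquad 0\le t_k\le2\kappa. \tag{4.1}$$

Inductively, $B_k=I+O(\kappa)$ and $0<\|g_{k+1}\|\le O(\kappa)\|g_k\|$. For small $\kappa$ this gives $B_k\succ0$ and $y_k^T\delta_k>0$, so every step is defined. It also gives $\|\delta_{k+1}\|\le\|\delta_k\|/10$.

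We claim that

$$y_k=P\delta_k+o(\|\delta_k\|). \tag{4.2}$$

At the first and last steps of a round, this holds because $B_{k+1}=P_{k+1}$. At any other step, $g_k$ is parallel to $v$ or $v\pm e_2/j$, and by (4.1) these vectors equal $B_ke_1+o(1)$. Hence $\delta_k/\|\delta_k\|=\pm e_1+o(1)$. Since $(B_{k+1}-P)e_1\to0$, (4.2) follows.

*2) The function.* Define

$$x_k=-\sum_{i\ge k}\delta_i,\qquad f_k=-\frac12\sum_{i\ge k}(g_i+g_{i+1})^T\delta_i.$$

Then $\frac89\|\delta_k\|\le\|x_k\|\le\frac{10}9\|\delta_k\|$, so $\|x_{k+1}\|\le\|x_k\|/8$. Summing (4.2) gives $g_k=Px_k+o(\|x_k\|)$. Substituting this in $f_k$ and telescoping gives $f_k=\frac12x_k^TPx_k+o(\|x_k\|^2)$.

Let $\chi$ be a smooth function that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Put

$$f(x)=\tfrac12x^TPx+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\Big[f_k-\tfrac12x_k^TPx_k+(g_k-Px_k)^T(x-x_k)\Big].$$

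The summands have disjoint supports that avoid $0$, and their $C^2$ norms tend to zero. Hence $f\in C^2(R^2)$, $g(0)=0$ and $G(0)=P$. For large $k_0$ we have $G\succeq I/2$ everywhere, so $x_*=0$. Also $f(x_k)=f_k$ and $g(x_k)=g_k$ for $k\ge k_0$.

*3) The run.* The identity $f_{k+1}-f_k=\frac12(g_k+g_{k+1})^T\delta_k$ gives $2R_k=y_k^T\delta_k$ and $\gamma_k=0$. Since $\theta=1$, the algorithms do use $Q_k=y_k^T\delta_k$. The same identity and the bound $|g_{k+1}^T\delta_k|\le O(\kappa)|g_k^T\delta_k|$ give (2.2) for small $\kappa$. We have therefore constructed a run with unit steps, starting from $(x_{k_0},B_{k_0})$.

At the last step of every round,

$$\|g_{k+1}\|=2\kappa(e_2^TB_k^{-1}e_2)\|g_k\|\ge\kappa\|g_k\|.$$

As $g_k=Px_k+o(\|x_k\|)$, the ratio $\|x_{k+1}\|/\|x_k\|$ does not tend to zero. Finally, the substitution of Remark 3.5 makes $G_*=I$. It preserves the run, because $\gamma_k=0$ makes the test involving $\varepsilon$ irrelevant. ∎
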